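\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\bH}{\mathbb H}
\newcommand{\bN}{\mathbb N}
\newcommand{\bR}{\mathbb R}
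\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\vc}{VC}
\DeclareMathOperator{\err}{err}

\title{The Exact Growth Threshold for Learning with\\ Large Collections of Hypothesis Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learners that compete with every member of a large collection $\bH$ of total or partial concept classes. Pour and Ben-David gave such a learner whose bound on $m$ examples involves $(d+\log\tau_{\bH}(2m))\log^2m$, where $d$ is the VC dimension of the competing class and $\tau_{\bH}$ is the growth function of the collection. We replace this whole expression by the least $n$ with $\tau_{\bH}(n)<2^{n-3d}$, a number that does not depend on $m$. Growth as fast as $1.99^n$ therefore costs only a constant factor, and any growth of order $o(2^n)$ gives the rate $m^{-1/2}$. No weaker growth condition guarantees learning. Our learner is minimax optimal for every collection, and its guarantee also holds with all quantities evaluated on the sample. The main step is a sharp bound on the VC dimension of an infinite union of classes.
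\end{abstract}

\section{Introduction}

We determine how the growth of a collection of hypothesis classes affects the cost of competing with all of its members at once. The learner is given a collection $\bH$, possibly uncountable, and should do nearly as well as each $\cH\in\bH$, with a larger allowance for the more complex classes. The classes may consist of partial concepts, which can express assumptions on the data such as margins or cluster structure \cite{AHHM22}. Structural Risk Minimization (SRM) handles a countable collection by fixing weights in advance. Pour and Ben-David \cite{PB25} showed that weights can be avoided. They count the number $\tau_{\bH}(m)$ of ways in which the members of $\bH$ can look on $m$ points, and their learner pays for the logarithm of this number, at twice the sample size. Their bound tends to zero only if the growth is subexponential.

We show that the growth at the sample size does not matter. What matters is the first size $n$ at which the growth falls a prescribed number of bits below $2^n$. Against a class of VC dimension $d$, a deficit of $3d$ bits at a single size $n$ gives excess error $O(\sqrt{n/m})$ for all $m$, however fast the collection grows afterwards. In particular, the condition $\liminf_n\tau_{\bH}(n)/2^n=0$ suffices for the rate $m^{-1/2}$ against every member of finite VC dimension. We prove that this is exactly the weakest growth condition that guarantees learning.

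The reason is combinatorial. If all classes in a collection have VC dimension at most $d$, and $\tau_{\bH}(n)<2^{n-d}$ for one value of $n$, then their union has finite VC dimension. With $2^{n-3d}$ in place of $2^{n-d}$, the dimension of the union is $O(n)$. On the other hand, there are such collections with $\tau_{\bH}(n)=2^{n-d}$ for all $n\ge d$ whose union contains every function on an infinite domain. We prove these facts in Section~\ref{sec:deficit}. In Section~\ref{sec:applications} we apply the learning bound to the prunings of a hierarchical clustering, whose growth can be exponential, and to the collections studied in \cite{PB25}, for which the growth term disappears.

For a single partial class, the factor $\log^2m$ was recently removed by Zou \cite{Zou26}. We use the Rademacher bound of that paper, and the removal of this factor is not our contribution. Section~\ref{sec:comparison} compares the results in detail.

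\section{Optimal Learning with Respect to a Collection of Classes}\label{sec:main}

A partial concept is a map $h:\cX\to\{0,1,\star\}$, and its support is the set on which it differs from $\star$. All classes and collections are nonempty. For a finite $U\subseteq\cX$, the trace $\cH_{|U}$ consists of the restrictions $h_{|U}$, $h\in\cH$, that contain no $\star$. The class shatters $U$ if $\cH_{|U}=\{0,1\}^U$. We write $\vc(\cH)$ for the supremum of the sizes of shattered sets, and $\vc(\cH,U)$ for the largest size of a shattered subset of $U$.\footnote{In \cite{PB25} this symbol is introduced as $\vc(\cH_{|U})$. The two agree for total classes. For partial classes, the proofs there need a quantity that does not increase on subsamples, which is the reading taken here.} A labelled sample used in place of $U$ stands for its set of instances.

The errors $\err(h,\cD)$ and $\err(h,S)$ are the probability and the empirical frequency of $h(x)\ne y$, so $\star$ always counts as a mistake. Their infima over a class are $\err(\cH,\cD)$ and $\err(\cH,S)$. We write $\log$ for the base-two logarithm, and $O(\cdot)$ hides absolute constants only. As usual, functions of the data are assumed measurable.

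\begin{definition}[Growth parameter \cite{PB25}]
Two classes are \emph{equivalent on $U$} if they have the same trace on every subset of $U$. The number of equivalence classes among the members of $\bH$ is $\tau_{\bH}(U)$, and $\tau_{\bH}(n)=\max_{|U|\le n}\tau_{\bH}(U)$.
\end{definition}

\begin{definition}[Deficit parameter $\nu_{\bH}$]
For an integer $k\ge0$ and a finite $U\subseteq\cX$, let
\begin{align*}
\nu_{\bH}(k)&=\min\{n\ge1:\ \tau_{\bH}(n)<2^{n-k}\},\\
\nu_{\bH}(k,U)&=\min\{n\ge1:\ \tau_{\bH}(T)<2^{n-k}\text{ for all }T\subseteq U\text{ with }|T|\le n\},
\end{align*}
with $\min\emptyset=\infty$ and $\nu_{\bH}(\infty)=\infty$. A \emph{profile} is a non-decreasing function $t:\bN\to[1,\infty)$. For a profile we put $\nu_t(k)=\min\{n\ge1:t(n)<2^{n-k}\}$.
\end{definition}

The following is our main theorem.

\begin{theorem}\label{thm:main}
Every collection $\bH$ of partial concept classes admits a deterministic learner $\cA_{\bH}$ such that, for all $\cD$, $m\in\bN$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim\cD^m$,
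\[
\err(\cA_{\bH}(S),\cD)\le\inf_{\cH\in\bH}\left\{\err(\cH,\cD)+O\left(\sqrt{\frac{\nu_{\bH}(3\vc(\cH))+\log(1/\delta)}{m}}\right)\right\}.
\]
\end{theorem}

\begin{corollary}\label{cor:rates}
In Theorem~\ref{thm:main}, the term $\nu_{\bH}(3\vc(\cH))$ may be replaced by
\begin{enumerate}[label=(\alph*)]
\item $\vc(\cH)+\log\tau_{\bH}(m)+1$, for every collection;
\item $(\vc(\cH)+\log K)/\eta+1$, if $\tau_{\bH}(n)\le K2^{(1-\eta)n}$ for all $n$, where $K\ge1$ and $0<\eta\le1$.
\end{enumerate}
\end{corollary}

The learner does not select a member of $\bH$. It merges the members of comparable complexity into one partial class, and then competes with the countably many merged classes. The cost of merging is measured by
\[
V_{\bH}(d)=\vc\Big(\bigcup\{\cH\in\bH:\vc(\cH)\le d\}\Big),
\]
where an empty union has dimension $0$ and $V_{\bH}(\infty)=\infty$. The growth function enters only in the analysis, through the inequality $V_{\bH}(d)=O(\nu_{\bH}(3d))$ of Theorem~\ref{thm:union}.

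The merging can be done according to complexity on the sample. This gives a bound whose right-hand side depends only on the data, and which also applies to classes of infinite VC dimension.

\begin{theorem}\label{thm:data}
For the same learner and all $\cD,m,\delta$, with probability at least $1-\delta$ over $S\sim\cD^m$, simultaneously for all $\cH\in\bH$,
\[
\err(\cA_{\bH}(S),\cD)\le\err(\cH,S)+O\left(\sqrt{\frac{\nu_{\bH}(3\vc(\cH,S),S)+\log(1/\delta)}{m}}\right).
\]
Moreover, $\nu_{\bH}(3\vc(\cH,S),S)\le3\vc(\cH,S)+\log\tau_{\bH}(S)+1$.
\end{theorem}

The next theorem gives two kinds of optimality. Part (a) concerns the learner on each fixed collection. Part (b) concerns what can be deduced from the growth function alone.

\begin{theorem}\label{thm:optimal}
There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every $\bH$, Theorem~\ref{thm:main} holds with $V_{\bH}(\vc(\cH))+1$ in place of $\nu_{\bH}(3\vc(\cH))$. Conversely, suppose $V_{\bH}(d)\ge1$. For every learner $\cA$, every $m$ and every $\delta\le1/6$, there are $\cD$ and $\cH\in\bH$ with $\vc(\cH)\le d$ such that, with probability greater than $\delta$,
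\begin{equation}\label{eq:lower}
\err(\cA(S),\cD)\ge\err(\cH,\cD)+c\min\left\{1,\sqrt{\frac{V_{\bH}(d)+1+\log(1/\delta)}{m}}\right\}.
\end{equation}
\item For every profile $t$ and every $d\ge1$, there is a collection of classes of VC dimension $d$ with $\tau_{\bH}\le t$ and $V_{\bH}(d)+1=\nu_t(d)$. For it, \eqref{eq:lower} holds with $\nu_t(d)$ in place of $V_{\bH}(d)+1$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The threshold]\label{cor:threshold}
Let $t$ be a profile. If $\liminf_nt(n)/2^n=0$, then on every collection with $\tau_{\bH}\le t$ the learner $\cA_{\bH}$ competes with every member of finite VC dimension $d$ at rate $m^{-1/2}$, with a constant that depends only on $t$, $d$ and $\delta$. Otherwise, there is a collection with $\tau_{\bH}\le t$, whose members have a common finite VC dimension, on which the worst-case excess error of every learner stays bounded away from zero.
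\end{corollary}

Suppose that $t(a+b)\le t(a)t(b)$, as for $(n+1)^k$, for $2^{\sqrt n}$ and for $K2^{(1-\eta)n}$. Then $t(n)<2^{n-d}$ implies $t(3n)<2^{3n-3d}$, so $\nu_t(3d)\le3\nu_t(d)$. For all such profiles, Theorems~\ref{thm:main} and~\ref{thm:optimal}(b) match up to an absolute constant. In particular, Corollary~\ref{cor:rates}(b) is optimal jointly in the dimension, $K$, $\eta$, $\delta$ and $m$. For arbitrary profiles the two theorems match up to the factor $3$ in the dimension, and we do not know whether this factor can be removed.

\subsection{Comparison with Earlier Bounds and with SRM}\label{sec:comparison}

The main theorem of \cite{PB25} bounds the excess error over $\cH$ by
\begin{equation}\label{eq:old}
O\left(\sqrt{\frac{(\vc(\cH)+\log\tau_{\bH}(2m))\log^2m+\log(1/\delta)}{m}}\right).
\end{equation}
A second theorem there replaces the VC dimension and the growth by quantiles of their values on the sample. Corollary~\ref{cor:rates}(a) and Theorem~\ref{thm:data} imply these two bounds without the factor $\log^2m$.

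Zou \cite{Zou26}, building on Alon, Hanneke, Moran and Waknine \cite{AHMW26}, proved the optimal agnostic rate for one partial class. One can train that learner for every member of $\bH$ on half of the sample and validate on the other half, so we regard Corollary~\ref{cor:rates}(a) as within reach of existing methods. It still contains $\log\tau_{\bH}(m)$. This term is of order $\log m$ for polynomial growth, and it keeps the bound from tending to zero for exponential growth. Theorem~\ref{thm:main} gives the rate $m^{-1/2}$ for all growth up to $o(2^n)$. Mathiasen, Qian and Zhivotovskiy \cite{MQZ26} found the optimal dependence on the approximation error for one total class. That is a separate direction, and Section~\ref{sec:small} combines it with ours.

The standard way to bound the dimension of a union is to count patterns. If the members of dimension at most $d$ together shatter $n$ points, the Sauer--Shelah lemma \cite{Sau72} gives $\tau_{\bH}(n)\sum_{i\le d}\binom ni\ge2^n$. This argument needs a deficit of about $d\log(n/d)$ bits, which grows with $n$. Used with our learner, it would give Corollary~\ref{cor:rates}(b) with an extra factor $\log(2/\eta)$, and it would say nothing about growth such as $2^n/n$. Theorem~\ref{thm:union} needs a deficit of only $d$ bits for finiteness, which is the least possible.

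Finally, our learner can be viewed as a form of SRM over the merged classes. The weights are attached to levels of complexity, and the members of $\bH$ receive none. Data-dependent hierarchies go back to \cite{SBWA98}, and the idea of encoding them by partial classes is from \cite{AHHM22}. Theorem~\ref{thm:optimal}(a) shows that this use of weights loses only a constant factor.

\section{The Deficit Parameter $\nu_{\bH}$}\label{sec:deficit}

We begin with properties that follow directly from the definition.
\begin{enumerate}
\item We have $k<\nu_{\bH}(k,U)\le\nu_{\bH}(k)$, and $\nu_{\bH}(k,U)$ is non-decreasing in $k$ and in $U$.
\item\label{it:log} Taking $n=k+\lfloor\log\tau_{\bH}(U)\rfloor+1$ shows that $\nu_{\bH}(k,U)\le k+\log\tau_{\bH}(U)+1$. Likewise, $\nu_{\bH}(k)\le k+\log\tau_{\bH}(m)+1$ whenever the right-hand side is at most $m$.
\item\label{it:exp} If $\tau_{\bH}(n)\le K2^{(1-\eta)n}$ for all $n$, with $K\ge1$ and $\eta>0$, then $\nu_{\bH}(k)\le(k+\log K)/\eta+1$.
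\item If $\bH=\{\{h\}:h\in\cC\}$ for a total class $\cC$, then $\nu_{\bH}(0)=\vc(\cC)+1$. In this case Theorem~\ref{thm:main} gives the optimal agnostic rate for $\cC$.
\end{enumerate}

\subsection{The VC Dimension of a Union}

The data-dependent bound requires a local form of $V_{\bH}$.

\begin{definition}[Covered sets]
A finite set $T$ is \emph{$d$-covered} if every $v\in\{0,1\}^T$ belongs to $\cH_{|T}$ for some $\cH\in\bH$ with $\vc(\cH,T)\le d$. We write $\omega_{\bH}(d,U)$ for the largest size of a $d$-covered subset of $U$.
\end{definition}

\begin{theorem}\label{thm:union}
There is an absolute constant $C$ such that every $d$-covered set $U$ satisfies
\[
|U|\le C\min\{\nu_{\bH}(3d,U),\ 4^d\,\nu_{\bH}(d,U)\}.
\]
Consequently, $\omega_{\bH}(d,U)\le C\nu_{\bH}(3d,U)$ for every finite $U$, and $V_{\bH}(d)\le C\min\{\nu_{\bH}(3d),4^d\nu_{\bH}(d)\}$.
\end{theorem}

The idea is to label $U$ at random and reveal only $O(d)$ of the labels. A class that contains the labelling can guess each remaining label slightly better than chance, and the guess depends only on its trace on the revealed points and the query. Guesses that correlate with random labels must shatter a large set. Each pattern of guesses on that set then comes from a different equivalence class.

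We use two lemmas. The first is classical for total classes, which is the only case needed in this section. The partial case is due to Zou and will be used in the appendix.

\begin{lemma}[{\cite[Section~2]{Zou26}}]\label{lem:rad}
There is an absolute constant $C_0\ge1$ such that, for every nonempty $\cF\subseteq\{0,1,\star\}^n$ and for $\sigma$ uniform on $\{0,1\}^n$,
\[
\E\min_{f\in\cF}|\{i:f_i\ne\sigma_i\}|\ge n/2-C_0\sqrt{\vc(\cF)\,n}.
\]
\end{lemma}

The second uses the one-inclusion graph of \cite{HLW94} as a weak predictor on very few points, as in \cite{HW95}.

\begin{lemma}\label{lem:weak}
Let $(k,\gamma)$ be $(3d,1/6)$ or $(d,2^{-d-2})$. Let $|T|=k+1$ and let $F\subseteq\{0,1\}^T$ have VC dimension at most $d$. There are numbers $p_{T,F}(x,w)\in[0,1]$, for $x\in T$ and $w\in\{0,1\}^{T\setminus\{x\}}$, such that
\[
\frac1{k+1}\sum_{x\in T}\big|p_{T,F}(x,y_{|T\setminus\{x\}})-y(x)\big|\le\frac12-\gamma\qquad\text{for all }y\in F.
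\]
\end{lemma}

\begin{proof}
Join two members of $F$ when they differ in exactly one coordinate, and put $\alpha=(k+1)(1/2-\gamma)$. We claim that every nonempty $W\subseteq F$ spans at most $\alpha|W|$ edges. For the first choice of $(k,\gamma)$ we have $\alpha\ge d$, and $W$ spans at most $d|W|$ edges by the density bound of \cite{HLW94}. For the second choice, $W$ is a proper subset of the $(d+1)$-dimensional cube. This cube is $(d+1)$-edge-connected, so at least $d+1$ of its edges leave $W$. The number of edges inside $W$ is therefore at most
\[
\tfrac12(d+1)(|W|-1)\le\tfrac12(d+1)(1-2^{-d-1})|W|=\alpha|W|.
\]

By the max-flow min-cut theorem, each edge can split a unit charge between its endpoints so that every vertex receives at most $\alpha$. If both completions of $w$ lie in $F$, let $p_{T,F}(x,w)$ be the charge that their edge gives to the completion with label $0$ at $x$. If exactly one lies in $F$, let $p_{T,F}(x,w)$ be its label at $x$. Otherwise set it to $0$. The sum in the statement is then the total charge received by $y$.
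\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:union}]
Take either choice of $(k,\gamma)$, and write $N=|U|$ and $n=\nu_{\bH}(k,U)$. We prove that $N\le C_0^2\gamma^{-2}n$. Since $n>k$, we may assume $N>k$. For each $v\in\{0,1\}^U$ fix $\cH^v\in\bH$ with $v\in\cH^v_{|U}$ and $\vc(\cH^v,U)\le d$. Also fix the numbers of Lemma~\ref{lem:weak}, once for each pair $(T,F)$.

Draw independently a uniform $v\in\{0,1\}^U$, a uniform $k$-element set $R\subseteq U$ and a uniform $\theta\in[0,1]$. For $x\in U\setminus R$ define
\begin{equation}\label{eq:guess}
f_v(x)=1\{p_{T,F}(x,v_{|R})>\theta\},\qquad\text{where }T=R\cup\{x\}\text{ and }F=\cH^v_{|T}.
\end{equation}
Let $x$ be uniform on $U\setminus R$. Given $v$ and $T$, the point $x$ is uniform on $T$, and $v_{|T}\in F$. Lemma~\ref{lem:weak} thus gives $\Pr[f_v(x)\ne v(x)]\le1/2-\gamma$. Fix values of $R$, $\theta$ and $w=v_{|R}$ for which the conditional probability is also at most $1/2-\gamma$, and set
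\[
\cF=\{f_v:v_{|R}=w\}\subseteq\{0,1\}^{U\setminus R}.
\]
Under this conditioning the labels of $v$ on $U\setminus R$ are still uniform, and their expected Hamming distance to $\cF$ is at most $(1/2-\gamma)(N-k)$. By Lemma~\ref{lem:rad},
\begin{equation}\label{eq:large}
N-k\le C_0^2\gamma^{-2}\vc(\cF).
\end{equation}

Suppose that $\cF$ shatters a set $Q$ of size $n-k$. With $R,\theta,w$ fixed, \eqref{eq:guess} shows that $f_v(x)$ is determined by the trace of $\cH^v$ on $R\cup\{x\}$. Hence, if $f_v$ and $f_{v'}$ differ on $Q$, the classes $\cH^v$ and $\cH^{v'}$ are not equivalent on $R\cup Q$. It follows that $\tau_{\bH}(R\cup Q)\ge2^{n-k}$. Since $|R\cup Q|=n$, this contradicts the definition of $n$. So $\vc(\cF)<n-k$, and \eqref{eq:large} gives $N\le k+C_0^2\gamma^{-2}(n-k)\le C_0^2\gamma^{-2}n$.

The bound on $\omega_{\bH}$ follows because $\nu_{\bH}(k,U)$ is monotone in $U$. The bound on $V_{\bH}(d)$ follows because every set shattered by the union in its definition is $d$-covered.
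\end{proof}

\subsection{Extremal Collections}

By Theorem~\ref{thm:union}, $V_{\bH}(d)=\infty$ forces $\tau_{\bH}(n)\ge2^{n-d}$ for every $n$. The following construction attains equality for all $n\ge d$.

\begin{proposition}\label{prop:extremal}
Let $d\ge1$ be an integer and $d\le N\le\infty$. There is a collection of classes of VC dimension $d$ with $V_{\bH}(d)=N$ and $\tau_{\bH}(n)=\max\{1,2^{\min\{n,N\}-d}\}$ for all $n$.
\end{proposition}

\begin{proof}
Let $\cX=\{1,\dots,N\}$, or $\cX=\bN$ if $N=\infty$. For $v\in\{0,1\}^{\cX}$, let $\cH^v$ consist of the partial concepts that agree with $v$ on their support, except possibly at the $d$ smallest points of the support. Let $\bH$ be the collection of all $\cH^v$. Since $v\in\cH^v$, the union contains all total functions.

For a finite $T$, let $T^+$ be what remains of $T$ after deleting its $d$ smallest points, with $T^+=\emptyset$ if $|T|\le d$. We claim that
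\[
\cH^v_{|T}=\{y\in\{0,1\}^T:y=v\text{ on }T^+\}.
\]
Each such $y$, extended by $\star$, lies in $\cH^v$. Conversely, if the support of $h\in\cH^v$ contains $T$, then each point of $T^+$ has $d$ smaller points in the support, so $h$ agrees with $v$ there. This proves the claim, and hence $\vc(\cH^v)=d$. As $T\subseteq U$ implies $T^+\subseteq U^+$, the classes $\cH^v$ and $\cH^{v'}$ are equivalent on $U$ exactly when $v=v'$ on $U^+$. Thus $\tau_{\bH}(U)=2^{|U^+|}$.
\end{proof}

\begin{remark}
The threshold $o(2^n)$ is also exact for total classes. Let $\cH^v$ instead contain the total functions that have at most $d$ ones on some finite, possibly empty, initial segment and equal $v$ after it. Again $v\in\cH^v$. The trace on $T$ has the same description in terms of initial segments of $T$. A segment can always be extended to cover $T\setminus T^+$, so the trace depends only on $v_{|T^+}$ and the growth is at most that in Proposition~\ref{prop:extremal}. On $d+2$ points, the pattern that has ones on the first $d+1$ and differs from $v$ on the last is missing. Hence $\vc(\cH^v)\le d+1$.
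\end{remark}

\section{Applications}\label{sec:applications}

In the first two subsections $\cH$ is an arbitrary total class. A \emph{restriction} of $h\in\cH$ is a partial concept that agrees with $h$ on its support.

\subsection{All Prunings of a Hierarchical Clustering}

Let $\cX$ be the set of leaves of a finite rooted tree. A \emph{pruning} $P$ is a set of nodes whose sets of leaves, called clusters, partition $\cX$. Let $\cH(P)$ consist of the restrictions of members of $\cH$ that do not take both values $0$ and $1$ in any cluster. Pour and Ben-David compete with the levels of the tree. We compete with the collection $\bH$ of all $\cH(P)$, so the resolution may vary across the domain.

This collection can grow exponentially. Take a complete binary tree, and suppose that each pair of sibling leaves is separated by some member of $\cH$. The pairs can be merged or split independently, so $\tau_{\bH}(m)\ge2^{\lfloor m/2\rfloor}$ for $m\le|\cX|$. In this range \eqref{eq:old} stays bounded away from zero, even without its factor $\log^2m$.

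\begin{claim}\label{claim:prunings}
For every tree and every $\cH$, we have $\tau_{\bH}(n)\le2^{(2n-1)/3}$ for all $n\ge1$.
\end{claim}

\begin{proof}
The trace $\cH(P)_{|T}$ consists of the patterns in $\cH_{|T}$ that are constant on each block of the partition that $P$ induces on $T$. Hence $\tau_{\bH}(T)$ is at most the number $a(T)$ of induced partitions. We bound $a(T)$ by induction on $n=|T|$. For $n\ge2$, the children of the lowest common ancestor of $T$ split it into nonempty sets $T_1,\dots,T_r$ with $r\ge2$. A pruning either keeps $T$ in one block or partitions each $T_i$ separately, so $a(T)\le1+\prod_ia(T_i)$. For $n=1,2,3$ we get $a(T)\le n\le2^{(2n-1)/3}$. For $n\ge4$ we get $a(T)\le1+2^{(2n-2)/3}\le2^{(2n-1)/3}$, because $4(2^{1/3}-1)>1$.
\end{proof}

Property~\ref{it:exp} with $\eta=1/3$ gives $\nu_{\bH}(3d)\le9d+1$. Theorem~\ref{thm:data} now shows that not knowing the pruning costs only a constant factor.

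\begin{theorem}
For all $\cD,m,\delta$, with probability at least $1-\delta$, every pruning $P$ satisfies
\[
\err(\cA_{\bH}(S),\cD)\le\err(\cH(P),S)+O\left(\sqrt{\frac{\vc(\cH(P),S)+\log(2/\delta)}{m}}\right).
\]
\end{theorem}

\subsection{Forbidden Behaviours with One or Several Thresholds}

For $i=1,\dots,q$, let $\cB_i$ assign to each tuple $u\in\cX^k$ a set $\cB_i(u)\subseteq\{0,1\}^k$ of forbidden behaviours, and let $p_i:\cX^k\to\bR$ be a penalty. For $r\in\bR^q$, let $\cH(r)$ consist of the restrictions $h$ of members of $\cH$ such that $h_{|u}\notin\cB_i(u)$ whenever $p_i(u)\ge r_i$. Let $\bH=\{\cH(r):r\in\bR^q\}$. The case $q=1$ is the framework from which \cite{PB25} derive their similarity, nearest neighbour, Lipschitz and contrastive bounds.

\begin{theorem}\label{thm:forbidden}
Put $b=0$ if $q=1$, and $b=kq\log(8kq)$ otherwise. For all $\cD,m,\delta$, with probability at least $1-\delta$, every $r\in\bR^q$ satisfies
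\[
\err(\cA_{\bH}(S),\cD)\le\err(\cH(r),S)+O\left(\sqrt{\frac{\vc(\cH(r),S)+b+\log(2/\delta)}{m}}\right).
\]
\end{theorem}

\begin{proof}
If $q=1$, the classes are nested. Among the finitely many classes that witness that a set is $d$-covered, the largest shatters the set. Hence $\omega_{\bH}(d,U)\le d$, and the bound follows from inequality \eqref{eq:master} in the appendix.

In general, the traces of $\cH(r)$ on the subsets of $T$ are determined by which tuples in $T^k$ reach each threshold. So $\tau_{\bH}(n)\le(n^k+1)^q\le(2n)^{kq}$. Since $\log x\le x$, we have $kq\log(2n)\le kq\log(8kq)+n/4$. Now apply Property~\ref{it:exp} and Theorem~\ref{thm:data}.
\end{proof}

Pour and Ben-David ask whether unlabelled data can improve their bound for similarity graphs. Theorem~\ref{thm:forbidden} removes the growth term without such data. The resulting rate is worst-case optimal even when the marginal is known, since the proof of \eqref{eq:lower} fixes the marginal in advance.

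\subsection{Total Classes with Small Approximation Error}\label{sec:small}

Theorem~1 of \cite{MQZ26} states the following. A total class of VC dimension $d\ge1$ has a learner that, from $n$ examples and with probability at least $1-\delta$, has error at most $L+O(\sqrt{L\epsilon}+\epsilon)$. Here $L$ is the minimal error in the class and $\epsilon=(d+\log(1/\delta))/n$. As in that paper, in this subsection we assume that the minimal error is attained in the classes to which the theorem is applied.

\begin{theorem}
Let $\bH$ consist of total classes, fix $\delta\in(0,1)$, and put $\epsilon_{\cH}=(\nu_{\bH}(3\vc(\cH))+\log(1/\delta))/m$. There is a learner $\cA$ such that, for all $\cD$ and $m$, with probability at least $1-\delta$,
\[
\err(\cA(S),\cD)\le\inf_{\cH\in\bH}\Big\{\err(\cH,\cD)+O\Big(\sqrt{\err(\cH,\cD)\,\epsilon_{\cH}}+\epsilon_{\cH}\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
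We may assume $m\ge2$. For $1\le j\le m$, let $\cK_j$ be the union of all $\cH\in\bH$ with $V_{\bH}(\vc(\cH))\le j$, together with the two constant functions. Then $1\le\vc(\cK_j)\le j+2$. Train the learner of \cite{MQZ26} for $\cK_j$ on half of the sample. Let $L_j$ be the error of its output, let $\hat L_j$ be its empirical error on the other half, and put $\epsilon_j=(j+\log(1/\delta))/m$. By Bernstein's inequality with failure probabilities $2^{-j-1}\delta$, with probability at least $1-\delta/2$ all $j$ satisfy
\[
|L_j-\hat L_j|\le C\Big(\sqrt{\min\{L_j,\hat L_j\}\,\epsilon_j}+\epsilon_j\Big)
\]
for an absolute constant $C$. Return the output that minimizes $\hat L_j+C((\hat L_j\epsilon_j)^{1/2}+\epsilon_j)$. On this event its error is at most $L_j+O(\sqrt{L_j\epsilon_j}+\epsilon_j)$ for every $j$.

Now fix $\cH$ and let $j=V_{\bH}(\vc(\cH))+1$, so that $\epsilon_j=O(\epsilon_{\cH})$ by Theorem~\ref{thm:union}. If $j>m$, the bound for $\cH$ is trivial. Otherwise $\cH\subseteq\cK_j$, and the cited theorem with failure probability $\delta/2$ gives the bound for $\cH$. It remains to choose $\cH$ within $1/m$ of the infimum, which does not depend on the sample.
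\end{proof}

\appendix
\section{Deferred Proofs from Section~\ref{sec:main}}

We first merge the members of $\bH$ into a sequence of partial classes, and then build a learner that competes with the empirical error of every class in the sequence. For $\cH\in\bH$ and a finite $U$, put
\[
\Delta(\cH,U)=\min\big\{V_{\bH}(\vc(\cH)),\ \omega_{\bH}(\vc(\cH,U),U)\big\}.
\]
This quantity is finite and non-decreasing in $U$. For $j\ge1$, let $\cG_j$ consist of the nowhere defined concept and of all partial concepts $g$ with finite support $T$ such that $g_{|T}\in\cH_{|T}$ for some $\cH\in\bH$ with $\Delta(\cH,T)\le j$. These classes do not depend on the sample.

\begin{lemma}[Merged classes]\label{lem:merge}
We have $\vc(\cG_j)\le2j+1$. If $\Delta(\cH,S)\le j$, then $\err(\cG_j,S)\le\err(\cH,S)$.
\end{lemma}

\begin{proof}
For the second statement, take $h\in\cH$ and replace its values outside the sample by $\star$. By the monotonicity of $\Delta$ the result lies in $\cG_j$, and it has the same empirical error.

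For the first, suppose that $\cG_j$ shatters a set $T$ of size $2j+2$. By monotonicity again, for each $v\in\{0,1\}^T$ we can choose $\cH^v\in\bH$ with $v\in\cH^v_{|T}$ and $\Delta(\cH^v,T)\le j$. Let $F_1$ be the set of $v$ with $V_{\bH}(\vc(\cH^v))\le j$, and let $F_2$ be the set of the remaining $v$.

If $F_1$ shatters $Q\subseteq T$, put $d=\max_{v\in F_1}\vc(\cH^v)$. Then $|Q|\le V_{\bH}(d)\le j$. If $F_2$ shatters $Q\subseteq T$, put $d=\max_{v\in F_2}\vc(\cH^v,T)$. Then $Q$ is $d$-covered, so $|Q|\le\omega_{\bH}(d,T)\le j$. The Sauer--Shelah lemma now gives $|F_1|+|F_2|\le2\sum_{i\le j}\binom{2j+2}{i}<2^{2j+2}$, a contradiction.
\end{proof}

The next two lemmas assemble known techniques. The predictor is Cover's forecaster \cite{Cov65}, a version of which Zou \cite{Zou26} uses for one partial class. We run it with a penalized potential, as is done in adaptive online learning \cite{FRS15}. The averaging of hold-out estimates follows an idea in \cite{BKL99}, and the final thresholding step is from \cite{MQZ26}.

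\begin{lemma}[Leave-one-out prediction]\label{lem:loo}
Let $n\ge1$ and $a=2C_0+1$. There are functions $p_1,\dots,p_n$ of $W=((x_i,y_i))_{i=1}^n$, with values in $[0,1]$, such that $p_i$ does not depend on $y_i$ and, for all $W$ and $j\ge1$,
\[
\frac1n\sum_{i=1}^n|p_i(W)-y_i|\le\err(\cG_j,W)+(a+1)\sqrt{j/n}.
\]
\end{lemma}

\begin{proof}
Fix $x_1,\dots,x_n$, with repetitions allowed. For $y\in\{0,1\}^n$ let
\[
M_j(y)=\min_{g\in\cG_j}|\{i:g(x_i)\ne y_i\}|,\qquad\Phi(y)=\min_{j\ge1}\big\{M_j(y)+a\sqrt{jn}\big\}.
\]
Each of these functions changes by at most $1$ when one label is flipped. The vectors $(g(x_i))_{i\le n}$, $g\in\cG_j$, form a partial class of VC dimension at most $2j+1\le4j$. For uniform $\sigma$, Lemma~\ref{lem:rad} therefore gives $\E M_j(\sigma)\ge n/2-2C_0\sqrt{jn}$. By McDiarmid's inequality, for $s\ge0$,
\[
\Pr[\Phi(\sigma)<n/2-s\sqrt n]\le\sum_{j\ge1}e^{-2(\sqrt j+s)^2}\le e^{-2s^2}.
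\]
Integrating over $s$ yields $\E\Phi(\sigma)\ge n/2-\sqrt n$.

Put $\Phi_i(y_1,\dots,y_i)=\E\Phi(y_1,\dots,y_i,\sigma_{i+1},\dots,\sigma_n)$ and
\[
p_i=\tfrac12+\tfrac12\big(\Phi_i(y_1,\dots,y_{i-1},0)-\Phi_i(y_1,\dots,y_{i-1},1)\big)\in[0,1].
\]
Since $\Phi_{i-1}$ is the mean of these two values of $\Phi_i$, we have $|p_i-y_i|=1/2+\Phi_i-\Phi_{i-1}$ for either value of $y_i$. Summing over $i$ gives
\[
\sum_{i=1}^n|p_i-y_i|=n/2+\Phi(y)-\E\Phi(\sigma)\le M_j(y)+a\sqrt{jn}+\sqrt n.\qedhere
\]
\end{proof}

\begin{lemma}[The learner]\label{lem:learner}
There is a deterministic learner $\cA_{\bH}$ such that, for all $\cD,m,\delta$, with probability at least $1-\delta$, all $j\ge1$ satisfy
\[
\err(\cA_{\bH}(S),\cD)\le\err(\cG_j,S)+O\left(\sqrt{\frac{j+\log(1/\delta)}{m}}\right).
\]
\end{lemma}

\begin{proof}
We may assume $m\ge3$. Let $n=\lfloor m/3\rfloor\ge m/5$, and let $S'$ consist of the first $2n$ examples. For a labelled sequence $Z$ of length $n-1$, let $q_Z(x)$ be the average over $i\le n$ of the value of $p_i$ on the sequence obtained by inserting $x$ into $Z$ at position $i$. No label for $x$ is needed, since $p_i$ ignores the $i$th label. For an ordered tuple $I$ of $n-1$ distinct indices from $\{1,\dots,2n\}$, let $S_I$ be the corresponding sequence of examples. Define
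\[
\bar q=\E_I\,q_{S_I},\qquad h_\theta(x)=1\{\bar q(x)>\theta\}\quad(0\le\theta\le1),
\]
where $\E_I$ is the average over all such tuples. The learner returns an $h_\theta$ with the fewest mistakes on the last $m-2n$ examples, breaking ties by a fixed rule.

Write $L(q)=\E_{(x,y)\sim\cD}|q(x)-y|$, which is affine on $[0,1]$-valued functions $q$. Let $\hat L_I$ be the average of $|q_{S_I}(x)-y|$ over the $n+1$ examples of $S'$ outside $I$. For fixed $I$ these examples are independent of $S_I$, so Hoeffding's lemma gives
\[
\E\exp\big(\lambda(L(q_{S_I})-\hat L_I)\big)\le\exp(\lambda^2/(8n))\qquad(\lambda>0).
\]
By Jensen's inequality the same bound holds for the average $L(\bar q)-\E_I\hat L_I$. Thus, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:oob}
L(\bar q)\le\E_I\hat L_I+\sqrt{\ln(3/\delta)/(2n)}.
\end{equation}

Inserting a uniformly chosen unused index into a uniform $I$, at any fixed position, produces a uniform ordered tuple $J$ of $n$ distinct indices. Hence $\E_I\hat L_I$ is the average over $J$ of the left-hand side of Lemma~\ref{lem:loo} at $W=S_J$. For every $j$ and every $g\in\cG_j$ we obtain
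\begin{equation}\label{eq:ustat}
\E_I\hat L_I\le\E_J\err(g,S_J)+(a+1)\sqrt{j/n}=\err(g,S')+(a+1)\sqrt{j/n}.
\end{equation}

Choose $g_j\in\cG_j$ minimizing $\err(\cdot,S)$, as a function of the multiset of examples. Given this multiset, $S'$ is a uniform sample without replacement. Apply Hoeffding's inequality for such samples with failure probabilities $e^{-j}\delta/3$. With probability at least $1-\delta/3$, all $j$ satisfy
\begin{equation}\label{eq:sub}
\err(g_j,S')\le\err(\cG_j,S)+\sqrt{(j+\ln(3/\delta))/(4n)}.
\end{equation}

Finally, $\int_0^1\err(h_\theta,\cD)\,d\theta=L(\bar q)$. Given $S'$, the functions $h_\theta$ form a total class of VC dimension at most one, and the last $m-2n\ge n$ examples are independent of it. By the agnostic guarantee for empirical risk minimization \cite[Theorem~6.8]{SB14}, with probability at least $1-\delta/3$,
\[
\err(\cA_{\bH}(S),\cD)\le L(\bar q)+O\big(\sqrt{\log(6/\delta)/n}\big).
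\]
Combining this with \eqref{eq:oob}, \eqref{eq:ustat} and \eqref{eq:sub} proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:data}.}
Lemma~\ref{lem:learner} holds for all $j$ at once, so we may take $j=\Delta(\cH,S)+1$. By Lemma~\ref{lem:merge}, there is an absolute constant $C_1$ such that, with probability at least $1-\delta$, all $\cH\in\bH$ satisfy
\begin{equation}\label{eq:master}
\err(\cA_{\bH}(S),\cD)\le\err(\cH,S)+C_1\sqrt{\frac{\Delta(\cH,S)+1+\log(1/\delta)}{m}}.
\end{equation}
Theorem~\ref{thm:union} gives $\Delta(\cH,S)+1=O(\nu_{\bH}(3\vc(\cH,S),S))$. The last assertion of the theorem is Property~\ref{it:log}.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main} and of the upper bound in Theorem~\ref{thm:optimal}(a).}
Let $B$ be the infimum, over $\cH\in\bH$ and $h\in\cH$, of
\[
\err(h,\cD)+C_1\sqrt{\frac{V_{\bH}(\vc(\cH))+1+\log(2/\delta)}{m}}.
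\]
We may assume $B<\infty$. Before drawing the sample, fix a pair $(\cH,h)$ whose value is at most $B+1/\sqrt m$. Apply \eqref{eq:master}, and Hoeffding's inequality for $h$, each with failure probability $\delta/2$. Since $\Delta(\cH,S)\le V_{\bH}(\vc(\cH))$, with probability at least $1-\delta$,
\[
\err(\cA_{\bH}(S),\cD)\le B+1/\sqrt m+\sqrt{\ln(2/\delta)/(2m)}.
\]
The last two terms are absorbed by enlarging the constant. This is the upper bound in Theorem~\ref{thm:optimal}(a). Theorem~\ref{thm:main} follows because $V_{\bH}(d)+1=O(\nu_{\bH}(3d))$ by Theorem~\ref{thm:union}.\hfill$\square$

\medskip
\noindent{\bf Proof of Corollary~\ref{cor:rates}.}
If $3\vc(\cH)+\log\tau_{\bH}(m)+1\le m$, the bound for $\cH$ in part (a) follows from Property~\ref{it:log}. Otherwise that bound is at least $1$ for a suitable constant. Part (b) follows from Property~\ref{it:exp}.\hfill$\square$

\subsection{Proofs of the Lower Bounds}

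\noindent{\bf Proof of the remaining parts of Theorem~\ref{thm:optimal}.}
For \eqref{eq:lower} we apply the classical testing argument (see \cite{DGL96,Tsy09}) to the union. Let $N=\min\{V_{\bH}(d),m\}$, and take a set $U$ of $N$ points shattered by the union of the members of dimension at most $d$. For $v\in\{0,1\}^U$ and $0<\epsilon\le1/4$, let $\cD_v$ draw $x$ uniformly from $U$ and give it the label $v(x)$ with probability $(1+\epsilon)/2$. Some $\cH\in\bH$ with $\vc(\cH)\le d$ satisfies $\err(\cH,\cD_v)\le\err(v,\cD_v)$. A classifier that differs from $v$ on a fraction $Z$ of $U$ has error $\err(v,\cD_v)+\epsilon Z$.

If $v$ and $v'$ differ at one point, then
\[
\mathrm{KL}(\cD_v^m\,\|\,\cD_{v'}^m)=\frac mN\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{3m\epsilon^2}{N}.
\]
Take $\epsilon=\frac14\sqrt{N/m}$. By Pinsker's inequality the total variation distance is less than $1/3$. For uniform $v$, every learner therefore disagrees with $v$ at each point with probability at least $1/3$. So $\E Z\ge1/3$ for some $v$, and then $\Pr[Z\ge1/6]\ge1/5>\delta$. On this event the excess error is at least $\frac1{24}\sqrt{N/m}$.

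Next, use the same construction on a single point of $U$, with $\epsilon=\frac14\min\{1,\sqrt{\ln(1/\delta)/m}\}$. The divergence between the two sample distributions is at most $\frac3{16}\ln(1/\delta)$. By the Bretagnolle--Huber inequality, under one of them the learner outputs the wrong label with probability at least $\frac14\delta^{3/16}$. This exceeds $\delta$ when $\delta\le1/6$, and the excess error is then $\epsilon$. The larger of the two lower bounds gives \eqref{eq:lower}.

For part (b), apply Proposition~\ref{prop:extremal} with $N=\nu_t(d)-1$. We have $N\ge d$ because $t\ge1$. For $n\le N$, the definition of $\nu_t(d)$ gives $t(n)\ge\max\{1,2^{n-d}\}=\tau_{\bH}(n)$. For $n>N$, we have $t(n)\ge t(N)\ge\tau_{\bH}(N)=\tau_{\bH}(n)$.\hfill$\square$

\medskip
\noindent{\bf Proof of Corollary~\ref{cor:threshold}.}
If $\liminf_nt(n)/2^n=0$, then $\nu_{\bH}(3d)\le\nu_t(3d)<\infty$ for every $d$, and Theorem~\ref{thm:main} applies. Otherwise $\inf_nt(n)/2^n>0$, so there is $d\ge1$ with $t(n)\ge2^{n-d}$ for all $n$. Then $\nu_t(d)=\infty$. On the collection of Theorem~\ref{thm:optimal}(b), for every learner and every $m$, some distribution forces excess error at least $c$ with probability greater than $1/6$.\hfill$\square$

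\end{document}
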